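# Output rescaling and the trap-free threshold of deep parameterized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation threshold of a *parameterized quantum circuit* (PQC) is usually placed where the number of parameters $p$ equals the number $NK$ of scalar training constraints. Recent work on double descent assumes that local minima fit the data from this point on, and observes that multiplying the outputs by a large constant $c$ helps training. We ask how many parameters are needed, at a given $c$, for every local minimum to fit the data. For re-uploading circuits with fixed Haar-random blocks on $n\gtrsim\log p$ qubits, we determine the required excess $p-NK$, including its leading constant. At moderate scales it is $2^n y^\intercal\kappa^{-1}y/(4c^2)$, where $y$ are the labels and $\kappa$ is the kernel matrix of the encoding. At large scales it saturates at $\sqrt{2p\ln p/\ln3}$. Above the threshold, gradient descent interpolates from almost every initialization. Below it, there are superexponentially many spurious minima. We also find the largest Hessian gap among these minima. It follows the Marčenko–Pastur edge formula with a shifted number of constraints.

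---

Gradient-based quantum machine learning relies on local minima of the training loss being good solutions. This can fail: small circuits may have exponentially many spurious minima [3]. Known transitions to a benign landscape are governed by the dimension of the dynamical Lie algebra [4] or by the degrees of freedom of an associated Wishart process [5, 6]. For generic deep circuits, both are exponential in the number of qubits. The results of Refs. [5, 6] concern expected numbers of minima of losses that are linear in the state. For the squared loss, convergence is known in lazy regimes, where training stays near its initialization [7].

Kempkes et al. [1] study a much smaller scale, $p\approx NK$, for $N$ samples with $K$ outputs each. Their analysis of double descent assumes that the sample Jacobian has full rank at local minima once $p\ge NK$, which forces these minima to interpolate. In their experiments the outputs are multiplied by $c=150$. They report that this improves convergence and leave the explanation open. The two points suggest one question: *how does the output scale determine the size at which all local minima interpolate?*

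In this work, we answer this question for re-uploading circuits with random fixed blocks. We prove matching upper and lower thresholds, which hold with high probability and cover the whole parameter space. To our knowledge, no such two-sided threshold was known for the supervised loss of a PQC. At large scales, $(1+o(1))NK$ parameters suffice. Rescaling is known to induce lazy training when the initial output is small [8], but our results need no condition on the initialization.

The closest classical work concerns random Gaussian equations on a sphere. Montanari and Subag [9] obtain an algorithmic threshold there from the spectral edge of a Wishart-plus-Wigner Hessian. We use the same edge, and their idea that it is too rigid to fail anywhere in parameter space. Kent-Dobias [10] counts stationary points of that model by physics methods. Dedieu and Malajovich [11] bound the expected number of minima of a random polynomial through the probability that a random matrix is positive definite. We also draw on the second-moment method for critical points [12] and on the Gaussian limit of Haar-random circuits [13]. We need that limit in a stronger form, accurate for events of probability $p^{-p}$.

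## Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^N$ be a training set with $y_i\in\mathbb R^K$. We consider data re-uploading circuits [2] on $n$ qubits, with $D=2^n$:

$$
|\psi(x,\vartheta)\rangle=V_L(\vartheta)U_L(x)\cdots V_1(\vartheta)U_1(x)|0\rangle,\qquad V_\ell(\vartheta)=W'_\ell R_\ell(\vartheta)W_\ell .
$$

The encoding unitaries $U_\ell(x)$ are arbitrary. Each $R_\ell$ consists of one or more single-qubit Pauli rotations $e^{-i\vartheta_jP/2}$ on distinct qubits, and each of the $p$ angles occurs once. The blocks $W_\ell,W'_\ell$ are independent Haar-random unitaries, drawn once and then fixed.

As in Ref. [1], the outputs are $[f_\vartheta(x)]_k=\langle\psi|X_k|\psi\rangle$ for $k\le K$, and the empirical risk is

$$
\hat{\mathcal L}_S(\vartheta)=\frac1{2N}\sum_{i=1}^N\|c f_\vartheta(x_i)-y_i\|^2 .
$$

Its Hessian is denoted by $\hat H_S$. A *trap* is a local minimum with $\hat{\mathcal L}_S>0$.

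The inputs enter through the kernel matrix

$$
\kappa_{ii'}=|\langle0|U_1(x_i)^\dagger U_1(x_{i'})|0\rangle|^2\prod_{\ell=2}^L\left|D^{-1}\operatorname{Tr}U_\ell(x_i)^\dagger U_\ell(x_{i'})\right|^2 .
$$

Let $y^{(k)}\in\mathbb R^N$ collect the $k$-th components of the labels. We define the *label load*

$$
\Delta=\frac{2^n}{4c^2}\sum_{k=1}^K y^{(k)\intercal}\kappa^{-1}y^{(k)} .
$$

The quadratic form is the usual model complexity of a kernel method [14].

## Disappearance of traps in PQCs

For $a\le1$, let

$$
\Psi(a)=\frac{36a^2-2a^4-(15a+2a^3)\sqrt{a^2+3}}{54}+\frac12\ln\frac{3}{a+\sqrt{a^2+3}} .
$$

This is the rate function of Dean and Majumdar [15]. On $[0,1]$ it decreases strictly from $(\ln3)/4$ to $0$. Let $m_*$ be the unique solution $m_*>\Delta$ of

$$
m_*^2\,\Psi\big(\sqrt{\Delta/m_*}\big)=\tfrac12\,p\ln p. \tag{1}
$$

**Theorem 1 (Trap-free threshold, informal).** *Fix $\varepsilon\in(0,1)$ and let $n\ge C_\varepsilon\log p$. With high probability, there are no traps if $p-NK\ge(1+\varepsilon)m_*$. There are at least $p^{\varepsilon p/2}$ non-global local minima if $0\le p-NK\le(1-\varepsilon)m_*$.*

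The precise statement is Theorem D.1. Equation (1) has two limits:

$$
m_*\sim\begin{cases}\Delta,&\Delta\gg\sqrt{p\ln p},\\[2pt] \sqrt{2p\ln p/\ln3},&\Delta\ll\sqrt{p\ln p}.\end{cases}
$$

Doubling $c$ thus divides the required excess by four, until the second regime is reached. No further increase of $c$ makes the landscape trap-free at $p=NK$.

The mechanism is as follows. At a critical point with non-zero residual, the Jacobian has a kernel of dimension at least $p-NK+1$. On this kernel, the normalized Hessian is a Wigner matrix plus a multiple of the identity. That multiple is at most $2\sqrt\Delta$, while the Wigner spectrum reaches down to about $-2\sqrt{p-NK}$. This gives the first regime. However, the parameter torus carries about $p^{p/2}$ critical points, so even very unlikely spectra occur somewhere. Equation (1) balances their probability against this number.

The second result describes the loss and curvature of the traps.

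**Theorem 2 (Shifted Marčenko–Pastur edge, informal).** *Suppose that $\kappa\to\mathbb I$, $p/(NK)\to\gamma$ and $\Delta/(NK)\to\delta$, with $0<\gamma<1+\delta$. Then*

$$
\max_{\text{traps}}\lambda_{\min}(\hat H_S)=\frac{c^2K}{2^{n+1}}\Big[\big(\sqrt{1+\delta}-\sqrt\gamma\big)^2+o(1)\Big].
$$

Here $\lambda_{\min}$ is the smallest eigenvalue. For $\delta=0$, this is the edge $(1-\sqrt\gamma)^2$ that drives the risk bounds of Ref. [1]. For $\delta>0$, the labels act as $\Delta$ additional constraints, and minima with a non-vanishing gap persist through $p=NK$. Theorem E.2 gives the largest gap at each loss level, as well as the loss of the worst trap.

## Comparison with the empirical evidence

The classification experiments of Ref. [1] use eight qubits and labels $\pm1$. With $\kappa=\mathbb I$, the label load is $64NK/c^2$. This equals $64NK$ at $c=1$ and about $0.003NK$ at $c=150$, which is consistent with the reported benefit of rescaling. The comparison is only indicative, since those circuits use $CZ$ rings and are too small for our theorems.

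## Discussion

The number of constraints alone does not determine when all local minima interpolate. One must add an excess that depends on the labels, the encoding and the output scale. A trap always has a Jacobian of rank below $NK$. Hence Assumption 3 of Ref. [1], read as a statement about all local minima, fails for our circuits throughout the window in Theorem 1. Above the window, its consequence that local minima interpolate holds without being assumed.

Three limitations remain. First, we use Haar-random blocks, and our constant $C_\varepsilon$ is large. Second, we do not determine whether typical training runs find the traps below the threshold, and we make no claim about the expected risk. Third, rescaling does not remove barren plateaus. For labels of order one and $\kappa\approx\mathbb I$, the relevant scales are $c\gtrsim2^{n/2}$, and estimating an output by direct sampling takes of order $c^2$ shots. At $c\asymp 2^{n/2}$, this cost and the gate count are polynomial in $p$ when $n=\Theta(\log p)$.

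## References

1. M. Kempkes et al., *Cautious optimism for deep parameterized quantum circuits*, arXiv:2607.21409.
2. A. Pérez-Salinas et al., Quantum **4**, 226 (2020).
3. X. You and X. Wu, *Exponentially many local minima in quantum neural networks*, ICML (2021).
4. M. Larocca et al., Nat. Comput. Sci. **3**, 542 (2023).
5. E. R. Anschuetz, *Critical points in quantum generative models*, ICLR (2022); E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).
6. E. R. Anschuetz, arXiv:2408.11901.
7. F. Girardi and G. De Palma, arXiv:2402.08726.
8. L. Chizat, E. Oyallon and F. Bach, arXiv:1812.07956.
9. A. Montanari and E. Subag, arXiv:2306.13326.
10. J. Kent-Dobias, arXiv:2407.02082 and arXiv:2606.28298.
11. J.-P. Dedieu and G. Malajovich, J. Complexity **24**, 89 (2008).
12. E. Subag, Ann. Probab. **45**, 3385 (2017).
13. D. García-Martín, M. Larocca and M. Cerezo, arXiv:2305.09957.
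14. H.-Y. Huang et al., Nat. Commun. **12**, 2631 (2021).
15. D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006); Phys. Rev. E **77**, 041108 (2008).
16. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997); G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013).
17. E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).
18. A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988).
19. P.-A. Absil, R. Mahony and B. Andrews, SIAM J. Optim. **16**, 531 (2005); J. D. Lee et al., Math. Program. **176**, 311 (2019).
20. L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972); P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
21. A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).
22. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

---

# Supplementary Material

## Appendix A: Framework

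The data, the encodings and $c$ may depend on $p$, but not on the Haar blocks. "With high probability" means with probability tending to one over these blocks. Positive constants $c_0,C$ may change from line to line.

**Assumption 1 (Regime).** $K$ is fixed, $N,p\to\infty$, $N=O(p)$, $\Delta=O(p)$, and $\kappa\succeq\mathbb I/p$.

**Assumption 2 (Width).** For a fixed $\varepsilon\in(0,1)$ and $r_0=\lceil200/\varepsilon\rceil$, we have $n\ge4(r_0+33)\log_2p$.

For example, angle encoding of standard Gaussian inputs in $\mathbb R^n$ gives $\mathbb E\kappa_{ii'}\le((1+e^{-1})/2)^n$ for $i\ne i'$. In that case $\|\kappa-\mathbb I\|\to0$ in probability.

**Normalization.** Put $M=NK$ and $\theta=\vartheta/\sqrt2$, so the parameter torus has volume $(\sqrt2\pi)^p$. We also write $\kappa$ for $\kappa\otimes\mathbb I_K$, and note that $\|\kappa\|\le N$. Stack outputs and labels into $f,y\in\mathbb R^M$ and set

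$$
F=\sqrt D\,\kappa^{-1/2}f,\qquad b=\frac{\sqrt D}{c}\kappa^{-1/2}y,\qquad \mathcal E=\tfrac12(F-b)^\intercal\kappa(F-b).
$$

Then $\hat{\mathcal L}_S=c^2\mathcal E/(ND)$ and $\|b\|=2\sqrt\Delta$.

**Definition A.1 (Jet).** Let $J\in\mathbb R^{M\times p}$ be the Jacobian of $F$ in $\theta$, and let $\Gamma_a=\nabla^2F_a+F_a\mathbb I$. The *jet* $\mathsf j(\theta)$ lists the entries of $F$, of $J$, and of the upper triangles of the $\Gamma_a$, including their diagonals. It has $O(p^3)$ coordinates.

Write $\kappa(F-b)=t\nu$ with $t\ge0$ and $\|\nu\|=1$. The loss is positive exactly when $t>0$. In that case the chain rule gives, for $H=\nabla^2\mathcal E$,

$$
\nabla\mathcal E=tJ^\intercal\nu,\qquad \frac Ht=\frac1tJ^\intercal\kappa J+G+\beta\,\mathbb I, \tag{A1}
$$

where

$$
G=\sum_a\nu_a\Gamma_a,\qquad \beta=-\langle\nu,F\rangle=-\langle\nu,b\rangle-\frac{2\mathcal E}{t}\le2\sqrt\Delta. \tag{A2}
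$$

We use three known facts.

**(F1) Haar concentration** [17]. Let a real function of independent Haar unitaries in $U(D)$ be $\ell$-Lipschitz for the $\ell_2$-sum of Hilbert–Schmidt distances. It deviates from its mean by more than $x$ with probability at most $2e^{-c_0Dx^2/\ell^2}$.

**(F2) Bernstein's inequality.** Let $h$ be a real trigonometric polynomial in at most $2p$ angles, of degree at most one in each. All its partial derivatives are bounded by $\sup|h|$. Consequently, $\sup|h|$ is at most twice the maximum of $|h|$ on a grid of $e^{O(p\ln p)}$ points.

**(F3) Large deviations of the edge** [15, 16]. Let $\mathrm{GOE}_m$ have off-diagonal variance $1$ and diagonal variance $2$. Set $\Psi(a)=0$ for $a>1$. Then

$$
\mathbb P(\mathrm{GOE}_m\succeq-2a\sqrt m\,\mathbb I)=e^{-m^2(\Psi(a)+o(1))}.
$$

By monotonicity, the error is locally uniform in $a$. For $a>1$ the probability tends to one.

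## Appendix B: Gaussian behavior of the circuit derivatives

Let $W=W'_L$ be the last block, and let $\rho_i(\theta)$ be the state for input $x_i$ just before it. With $T_i=\sum_{i'}(\kappa^{-1/2})_{ii'}\rho_{i'}$, we have

$$
F_{ik}(\theta)=\sqrt D\operatorname{Tr}\{T_i(\theta)W^\dagger X_kW\}.
$$

Define

$$
\phi(\theta)=\prod_{j}\cos^2(\theta_j/\sqrt2)=\mathbb E\,e^{i\langle\zeta,\theta\rangle}.
$$

Here the $\zeta_j$ are independent and take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$.

**Lemma B.1 (Overlaps).** *With high probability, all functions*

$$
\operatorname{Tr}\{T_i(\theta)T_{i'}(\theta')\}-\delta_{ii'}\phi(\theta-\theta'),
$$

*and their partial derivatives up to order $2r_0$, are uniformly bounded by $p^{-r_0-30}$.*

*Proof.* Average the overlap $\langle\psi(x_i,\vartheta)|\psi(x_{i'},\vartheta')\rangle$ over the blocks, starting from the last. Each step uses $\mathbb E[W^\dagger BW]=D^{-1}\operatorname{Tr}(B)\mathbb I$. The squared modulus of the resulting mean is $\kappa_{ii'}\phi(\theta-\theta')$.

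The overlap is $2\sqrt{2L}$-Lipschitz in the blocks, and $L\le p$. By (F1), the quantity

$$
\operatorname{Tr}\{\rho_i(\theta)\rho_{i'}(\theta')\}-\kappa_{ii'}\phi(\theta-\theta')
$$

exceeds $D^{-1/4}/2$ in modulus with probability at most $4e^{-c_0\sqrt D/p}$. A union bound and (F2) bound it by $D^{-1/4}$ everywhere. Conjugating by $\kappa^{-1/2}$ costs a factor of at most $pN$. Differentiating in $\theta,\theta'$ costs at most $2^{r_0}$. Assumption 2 gives the claim. ∎

From now on we fix all blocks except $W$ so that the conclusion of Lemma B.1 holds. Every estimate below is uniform in this choice.

**Lemma B.2 (Smoothness).** *There is an event $\mathcal G$ of probability at least $1-e^{-c_0p^{4/3}}$ on which, for all $\theta$, all $r\le r_0$ and all unit vectors $v_1,\dots,v_r$,*

$$
\|\mathsf j(\theta)\|<p^3,\qquad|\partial_{v_1}\cdots\partial_{v_r}\mathcal E(\theta)|\le p^4 .
$$

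*Proof.* Lemma B.1 and the inequalities of Hölder and Khintchine give

$$
\|\partial_{v_1}\cdots\partial_{v_r}T_i\|_{\rm HS}^2=\mathbb E\prod_{l=1}^r\langle v_l,\zeta\rangle^2+o(1)=O(1).
$$

So $\partial_{v_1}\cdots\partial_{v_r}F_a$ has mean zero and is $O(\sqrt D)$-Lipschitz in $W$. By (F1), it exceeds $p^{2/3}$ in modulus with probability at most $2e^{-c_0p^{4/3}}$.

Take a union bound over $a$, over the grid of (F2), and over a $1/(2r_0)$-net for each $v_l$. This involves $e^{O(p\ln p)}$ events and yields the uniform bound $4p^{2/3}$. The jet then has norm $O(p^{13/6})$. By the product rule, the derivatives of $\mathcal E$ are $O(\|\kappa\|Mp^{4/3})=O(p^{10/3})$. ∎

Call two points of the torus *far* if their distance exceeds $\ln p$.

**Lemma B.3 (Local limit theorem).** *The density of $\mathsf j(\theta)$ is $1+o(1)$ times the standard Gaussian density, uniformly in $\theta$ and on $\{\|\mathsf j\|\le p^3\}$. For far points, the same holds for the joint density of $(\mathsf j(\theta),\mathsf j(\theta'))$ when both norms are at most $p^3$.*

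*Proof.* The coordinates in question have the form $\sqrt D\operatorname{Tr}\{T_\alpha W^\dagger X_kW\}$. The Hermitian operators $T_\alpha$ are supported on the span of the state vectors and their first two derivatives. This span has dimension $d_0=O(p^3)$.

We first compute their Gram matrix. Since $\mathbb E\zeta_j^2=1$ and $\mathbb E\zeta_j^4=2$, the functions $1$, $\zeta_j$, $\zeta_j\zeta_l$ for $j<l$, and $1-\zeta_j^2$ are orthonormal. At far points, the derivatives of $\phi(\theta-\theta')$ up to order four are $O(e^{-(\ln p)^2/2})$. This follows from $\cos^2(u/\sqrt2)\le e^{-u^2/2}$ for $|u|\le\pi/\sqrt2$. By Lemma B.1, the Gram matrix of the $T_\alpha$ is therefore $\mathbb I+O(p^{-20})$ in operator norm.

Put $h=2^K$, and let $\Pi_\sigma$, $\sigma\in\{\pm1\}^K$, be the joint eigenprojectors of the $X_k$. Let $B_\sigma$ be the compression of $W^\dagger\Pi_\sigma W$ to the span above. Represent the relevant columns of $W$ by the polar factor of a complex Gaussian matrix. This gives $B_\sigma=Q^{-1/2}Q_\sigma Q^{-1/2}$, with independent complex Wishart matrices $Q_\sigma$ and $Q=\sum_\sigma Q_\sigma$. The Jacobian of this substitution depends only on $Q$. Hence the $B_\sigma$ have joint density proportional to

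$$
\prod_\sigma(\det B_\sigma)^{D/h-d_0}\quad\text{on}\quad\Big\{B_\sigma\succ0,\ \sum_\sigma B_\sigma=\mathbb I\Big\}.
$$

Write $hB_\sigma=\mathbb I+\sqrt{h/D}\,Y_\sigma$. Then $Y$ lies in the Euclidean space $\{\sum_\sigma Y_\sigma=0\}$, of dimension $O(p^6)$. Its density is proportional to

$$
u(Y)=\exp\Big((D/h-d_0)\sum_\omega[\ln(1+\omega)-\omega]\Big),
$$

where $\omega\in(-1,h-1)$ runs over the eigenvalues of all $\sqrt{h/D}\,Y_\sigma$. Outside this range $u=0$.

On this range $\ln(1+\omega)-\omega\le-\omega^2/(2h)$, so $u(Y)\le e^{-\|Y\|^2/(4h)}$ everywhere. For $\|Y\|\le p^4$, Taylor expansion gives $u(Y)=(1+o(1))e^{-\|Y\|^2/2}$.

Now integrate over any affine subspace within distance $O(p^3)$ of the origin, including the whole space. The region $\|Y\|>p^4$ contributes at most $e^{-p^8/(8h)+O(p^6)}$, whereas the Gaussian integral is at least $e^{-O(p^6)}$. The densities in the statement therefore agree, up to a factor $1+o(1)$, with those obtained from a standard Gaussian $Y$.

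Finally,

$$
\sqrt D\operatorname{Tr}\{T_\alpha W^\dagger X_kW\}=h^{-1/2}\sum_\sigma\sigma_k\operatorname{Tr}\{T_\alpha Y_\sigma\}.
$$

For Gaussian $Y$, these variables have covariance $\delta_{kk'}\operatorname{Tr}\{T_\alpha T_{\alpha'}\}$. Replacing it by the identity changes the log-density by $O(p^{-14})$ on the stated region. ∎

## Appendix C: Counting local minima

Let $\Omega$ be the open set of jets with $\|\mathsf j\|<p^3$, $t>0$ and $H\succ0$. For a Borel set $\mathcal A\subseteq\Omega$, let $\mathcal N(\mathcal A)$ count the critical points of $\mathcal E$ whose jet lies in $\mathcal A$. All of them are traps.

**Definition C.1 (Gaussian count).** Let $\mathbb P_0$ be the law of a standard Gaussian jet after replacing $J$ by $(\mathbb I-\nu\nu^\intercal)J$. Define

$$
\mu(\mathcal A)=\pi^{p/2}\,\mathbb E_0\big[\mathbf 1_{\mathcal A}\det(H/t)\big].
$$

Under $\mathbb P_0$ and given $F$, we have $J^\intercal\kappa J=\tilde J^\intercal\tilde\kappa\tilde J$. Here $\tilde\kappa$ is the compression of $\kappa$ to $\nu^\perp$, and $\tilde J$ is a standard Gaussian $(M-1)\times p$ matrix. The matrix $G$ is independent of $(F,\tilde J)$, with independent standard Gaussian entries on and above the diagonal. Its density relative to $\mathrm{GOE}_p$ is

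$$
2^{p/2}\exp\Big(-\tfrac14\sum_jG_{jj}^2\Big)\le2^{p/2}. \tag{C1}
$$

**Lemma C.2 (Entropy bound).** *If $\mathbb P_0(\mathcal A\mid F)\le\alpha$ for all $F$, then $\mu(\mathcal A)\le p^{(1/2+o(1))p}\alpha+o(1)$.*

*Proof.* Put $\Xi=p^{-1/2}\max\{\sqrt p,\|\tilde J\|,\|G\|+\|b\|\}$. On $\Omega$, Eqs. (A1) and (A2) give

$$
0\prec H/t\preceq t^{-1}\tilde J^\intercal\tilde\kappa\tilde J+\Xi\sqrt p\,\mathbb I .
$$

Taking determinants,

$$
\det(H/t)\le p^{p/2}\,\Xi^{p+M}\det(\mathbb I+\sqrt p\,\tilde\kappa/t).
$$

For $x\ge C$ we have $\mathbb P_0(\Xi>x\mid F)\le e^{-c_0px^2}$. Hence

$$
\mathbb E_0[\mathbf 1_{\mathcal A}\Xi^{p+M}\mid F]\le(\ln p)^{p+M}\alpha+e^{-c_0p(\ln p)^2}.
$$

It remains to prove $\mathbb E_0\det(\mathbb I+\sqrt p\,\tilde\kappa/t)\le e^{O(p)}$. Eigenvalue interlacing and $\kappa\succeq\mathbb I/p$ give

$$
\det(\mathbb I+\sqrt p\,\tilde\kappa/t)\le\min\{1,t\sqrt p\}\det(\mathbb I+\sqrt p\,\kappa/t).
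$$

A Gaussian integral gives, for every $\tau>0$,

$$
\mathbb P_0(t\le\tau)\le e^{p/2}\,\mathbb E_0e^{-pt^2/(2\tau^2)}\le\frac{e^{p/2}}{\det(\mathbb I+p\kappa^2/\tau^2)^{1/2}}\le\frac{e^{O(p)}}{\det(\mathbb I+\sqrt p\,\kappa/\tau)} .
$$

So the shell $\tau/2<t\le\tau$ contributes at most $e^{O(p)}\min\{1,\tau\sqrt p\}$. The dyadic shells below $\sqrt p\,\|\kappa\|$ sum to $e^{O(p)}$. For larger $t$, the determinant is at most $2^M$. ∎

**Lemma C.3 (Counts for the circuit).**

*(a) Almost surely, no critical point has $t>0$, $\|\mathsf j\|<p^3$ and $\det H=0$.*

*(b) Uniformly in $\mathcal A$, we have $\mathbb E\mathcal N(\mathcal A)=(1+o(1))\mu(\mathcal A)$.*

*(c) Suppose $\mathcal A$ is open, $H\succ p^{-9}\mathbb I$ on $\mathcal A$, and $\mu(\mathcal A)\ge p^{\varepsilon p/2}$. Then $\mathcal N(\mathcal A)\ge\mu(\mathcal A)/3$ with high probability.*

*Proof.* All limits $\tau\to0$ are taken at fixed $p$ and $n$. The derivatives of $F$ are then bounded deterministically.

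(a) Fix $\eta>0$ and suppose a degenerate critical point has $t\ge2\eta$ and $\|\mathsf j\|\le p^3-\eta$. For small $\tau$, throughout its ball of radius $\tau$ we have

$$
t\ge\eta,\qquad\|\mathsf j\|<p^3,\qquad\|\nabla\mathcal E\|+|\det H|=O(\tau).
$$

For a Gaussian jet with $t\ge\eta$, the gradient condition has probability $O(\tau^p)$. Given $(F,J)$, the matrix $H$ has a Gaussian density, so the determinant condition has probability $o(1)$, uniformly on this bounded region. By Lemma B.3, the set of such $\theta$ has expected volume $o(\tau^p)$. Apply Markov's inequality, and then let $\eta\to0$.

(b) This is the Kac–Rice argument. Let $\chi:\Omega\to[0,1]$ be continuous with compact support. Let $\mathcal N(\chi)$ be the sum of $\chi(\mathsf j(\theta))$ over critical points, and put $\mu(\chi)=\int\chi\,d\mu$. With $B_\tau$ the ball of radius $\tau$ in $\mathbb R^p$, consider

$$
\mathcal N_\tau=\frac1{|B_\tau|}\int\mathbf 1\{\nabla\mathcal E\in B_\tau\}\,\chi(\mathsf j(\theta))\det H\,d\theta .
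$$

By the area formula, $\mathcal N_\tau$ is the average over $z\in B_\tau$ of the weighted number of solutions of $\nabla\mathcal E=z$. Since $H$ is uniformly positive on the support of $\chi$, this number is bounded and continuous in $z$. Thus $\mathcal N_\tau\to\mathcal N(\chi)$ boundedly.

For a Gaussian jet and given $F$, the gradient $tJ^\intercal\nu$ has density $(2\pi t^2)^{-p/2}$ at zero. It is independent of the remaining coordinates. Multiplying by the volume of the torus and using Lemma B.3 gives $\mathbb E\mathcal N(\chi)=(1+o(1))\mu(\chi)$, uniformly in $\chi$. This implies (b).

(c) Choose $\chi$ supported in $\mathcal A$ with $\mu(\chi)\ge\mu(\mathcal A)/2$. Apply the computation in (b) to pairs, using Fatou's lemma and the second part of Lemma B.3. Far pairs then contribute at most $(1+o(1))\mu(\chi)^2$ to $\mathbb E\mathcal N(\chi)^2$.

We bound the other pairs on the event $\mathcal G$. Within distance $2p^{-14}$ of a counted minimum, Lemma B.2 gives $H\succeq p^{-9}\mathbb I/2$. The balls of radius $p^{-14}$ around counted minima are therefore disjoint. On the boundary of each, $\mathcal E$ exceeds its central value by at least $p^{-37}/4$.

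Cover a ball of radius $\ln p$ by at most $(3p^{\varepsilon/4}\ln p)^p$ balls of radius $p^{-\varepsilon/4}$. On the double of each, the Taylor polynomial of $\mathcal E$ of degree $r_0-1$ has error $O(p^{4-\varepsilon r_0/4})=O(p^{-46})$. Adding an arbitrarily small generic linear term makes all its critical points non-degenerate. This polynomial has a local minimum within $p^{-14}$ of each counted minimum of the covering ball. By Bézout's theorem, it has at most $r_0^p$ critical points. So, on $\mathcal G$, a ball of radius $\ln p$ contains at most

$$
(3r_0p^{\varepsilon/4}\ln p)^p\le p^{\varepsilon p/3}
$$

counted minima.

Bézout's theorem in the variables $(\cos\vartheta_j,\sin\vartheta_j)$ also gives $\mathcal N(\Omega)\le(4p)^p$ always. Hence $\mathbb E[\mathcal N(\chi)\mathbf 1_{\mathcal G^c}]\to0$. For $X=\mathcal N(\chi)\mathbf 1_{\mathcal G}$, we obtain

$$
\mathbb EX=(1+o(1))\mu(\chi),\qquad\mathbb EX^2\le(1+o(1))\mu(\chi)^2+p^{\varepsilon p/3}\,\mathbb EX .
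$$

By Chebyshev's inequality, $X/\mu(\chi)\to1$ in probability. ∎

## Appendix D: Proof of the trap-free threshold

**Theorem D.1 (Trap-free threshold).** *Under Assumptions 1 and 2, put $m=p-NK$ and define $m_*$ by Eq. (1). The following hold with high probability.*

*(i) If $m\ge(1+\varepsilon)m_*$, the Hessian has a negative eigenvalue at every critical point with positive loss. In particular, the minimum loss is zero and there are no traps.*

*(ii) If $0\le m\le(1-\varepsilon)m_*$, there are at least $p^{\varepsilon p/2}$ non-degenerate local minima that are not global.*

*Proof.* Equation (1) implies $\sqrt{2p\ln p/\ln3}\le m_*=O(p)$. Under $\mathbb P_0$, the kernel of $\tilde J$ has dimension $m+1$. Let $\Pi_0$ be its projector and $G_0$ the compression of $G$ to it.

**(i)** By Eqs. (A1) and (A2), $H\succ0$ requires $G_0\succ-2\sqrt\Delta\,\mathbb I$. The number $a=\sqrt{\Delta/m}$ is at most $(1+\varepsilon)^{-1/2}$, so $\Psi(a)$ is bounded away from zero. Monotonicity of $\Psi$ gives $m^2\Psi(a)\ge\frac12(1+\varepsilon)^2p\ln p$. Using Eq. (C1), interlacing and (F3), for large $p$,

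$$
\mathbb P_0(\Omega\mid F)\le2^{p/2}e^{-(1-o(1))m^2\Psi(a)}\le p^{-(1/2+\varepsilon)p}.
$$

Lemmas C.2 and C.3(b) give $\mathbb E\mathcal N(\Omega)\to0$. Lemma B.2 excludes large jets, and Lemma C.3(a) excludes degenerate critical points of positive loss. This proves (i).

**(ii)** For $t_0\in\{p^{-6},p^{-8}\}$, let

$$
\mathcal A=\{\mathsf j\in\Omega:\ t_0<t<2t_0,\ H\succ p^{-9}\mathbb I\}.
$$

We bound $\mu(\mathcal A)$ from below. Put $g=\sqrt{m_*}/\ln p\ge1$ and

$$
\beta_0=2\sqrt\Delta\,(1-1/\ln p)-2g=2\sqrt\Delta-o(\sqrt{m_*}).
$$

*Step 1: the residual.* Write $F=b+t\kappa^{-1}\nu$, so that $dF=t^{M-1}dt\,d\nu/\det\kappa$. Restrict $\nu$ to the cap $\langle\nu,b\rangle\le-(1-1/\ln p)\|b\|$, which has area at least $(p\ln p)^{-M/2}$. Since $\|F-b\|\le2p^{-5}$, we have $\beta\ge\beta_0+g$ there. The Gaussian density of $F$ is at least $e^{-O(p)}$.

*Step 2: the matrices.* Let $\mathcal B$ be the event that

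$$
\sigma_{\min}(\tilde J)\ge1/p,\qquad\|\tilde J\|_{\rm HS}\le2p,\qquad\det(\tilde J\tilde J^\intercal)\ge p^Me^{-Cp},
$$

$$
G_0\succeq-\beta_0\mathbb I,\qquad\|G\|_{\rm HS}\le2p,\qquad|\operatorname{Tr}G|\le2p .
$$

We claim that

$$
\mathbb P_0(\mathcal B\mid F)\ge p^{-[(1-\varepsilon)^2/2+o(1)]p}. \tag{D1}
$$

The three conditions on $\tilde J$ hold with high probability. For the first, extend $\tilde J$ to a square Gaussian matrix, whose smallest singular value is of order $p^{-1/2}$ in probability [18]. The second is Gaussian concentration. For the third, the determinant is a product of independent $\chi^2_l$ variables with $m+2\le l\le p$. Apply Markov's inequality, using $\prod_l l\ge(p/e)^{M-1}$ and $\mathbb E(\chi_l^2/l)^{-1/2}\le2$.

Suppose for the moment that $G$ is a GOE matrix. By interlacing, the probability $\alpha_0$ of $G_0\succeq-\beta_0\mathbb I$ is at least the corresponding probability in dimension $m'=\lfloor(1-\varepsilon)m_*\rfloor+1$. It suffices to treat subsequences along which $\sqrt{\Delta/m_*}\to a_*\in[0,1]$. Along them, $\beta_0/(2\sqrt{m'})\to a_*/\sqrt{1-\varepsilon}$.

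- If $a_*=1$, then $\alpha_0\to1$ by (F3).
- If $a_*<1$, then $m_*^2=O(p\ln p)$. Equation (1) and (F3) give $\alpha_0\ge e^{-m'^2(\Psi(a_*)+o(1))}=p^{-[(1-\varepsilon)^2/2+o(1)]p}$.

In both cases, the probabilities

$$
\mathbb P(\|G\|_{\rm HS}>2p)\le e^{-c_0p^2},\qquad\mathbb P(|\operatorname{Tr}G_0|>p)\le2e^{-p^2/(4(m+1))}
$$

are $o(\alpha_0)$. The trace of the complementary block is independent of $G_0$ and has modulus at most $p$ with high probability. So $\mathcal B$ has GOE probability at least $\alpha_0/4$.

To return to the law of $G$, note that $\mathcal B$ and the law with GOE entries are invariant under $(\tilde J,G)\mapsto(\tilde JO,O^\intercal GO)$ for orthogonal $O$. On $\mathcal B$, a Haar-random $O$ gives

$$
\mathbb E_O\sum_j(O^\intercal GO)_{jj}^2=\frac{(\operatorname{Tr}G)^2+2\|G\|_{\rm HS}^2}{p+2}\le12p .
$$

Equation (C1) and Jensen's inequality yield $\mathbb P_0(\mathcal B\mid F)\ge e^{-3p}\alpha_0/4$. This proves Eq. (D1).

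*Step 3: the Hessian.* On $\mathcal B$, the matrix $\Sigma=t^{-1}\tilde J^\intercal\tilde\kappa\tilde J$ is at least $p^3/2$ on $(\ker\tilde J)^\perp$. Also $\|G+\beta\mathbb I\|\le3p$. For $v=v_0+v_1$ with $v_0=\Pi_0v$,

$$
v^\intercal(G+\beta\mathbb I)v\ge g\|v_0\|^2-6p\|v_0\|\|v_1\|-3p\|v_1\|^2\ge\tfrac g2\|v_0\|^2-21p^2\|v_1\|^2 .
$$

Hence $H/t\succeq\frac12(\Sigma+g\Pi_0)$ for large $p$. This gives $H\succ p^{-9}\mathbb I$ and

$$
\det(H/t)\ge2^{-p}\,t^{-(M-1)}\det\tilde\kappa\,\det(\tilde J\tilde J^\intercal)\,g^{m+1}.
$$

Here $\det\tilde\kappa=(\nu^\intercal\kappa^{-1}\nu)\det\kappa\ge p^{-1}\det\kappa$. Moreover $g^{m+1}\ge p^{m/2-o(p)}$, because $m_*\ge m$ and $m\ln(p/m)\le p$. The components of $\Gamma$ orthogonal to $\nu$ are independent of $\mathcal B$. Given $\mathcal B$, the condition $\|\mathsf j\|<p^3$ therefore holds with probability at least $1/2$.

*Step 4: conclusion.* Integrate over $t$ and $\nu$. The factors $t^{M-1}$ and $\det\kappa$ cancel, and Eq. (D1) gives

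$$
\mu(\mathcal A)\ge p^{-M/2+M+m/2-o(p)}\,p^{-(1-\varepsilon)^2p/2}=p^{(\varepsilon-\varepsilon^2/2-o(1))p}\ge3p^{\varepsilon p/2}.
$$

By Lemma C.3(c), each of the two values of $t_0$ yields at least $p^{\varepsilon p/2}$ non-degenerate minima. Their loss is $\mathcal E=\frac12t^2\nu^\intercal\kappa^{-1}\nu$. It is at least $p^{-13}/2$ for $t_0=p^{-6}$ and at most $2p^{-15}$ for $t_0=p^{-8}$. The minima of the first family are therefore not global. ∎

**Corollary D.2 (Global convergence).** *In case (i), with high probability, gradient descent with a fixed positive step size below $1/\sup_\vartheta\|\hat H_S(\vartheta)\|$ converges to a point of zero loss from almost every initialization.*

*Proof.* The loss is real analytic on a compact torus. With this step size, the iterates converge to a critical point. Critical points with a negative Hessian eigenvalue attract only a null set of initializations. Both facts are proved in Ref. [19]. Now apply Theorem D.1(i). ∎

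## Appendix E: Loss and Hessian gap of the traps

In this appendix $p/M\to\gamma\in(0,\infty)$. Put $A=\tilde J^\intercal\tilde J/M$ and

$$
e(s)=\sup_{u>0}\Big[\frac1{1+u}-\frac\gamma u-s^2u\Big],\qquad s\ge0 .
$$

This function is continuous. Up to normalization, it is the spectral edge used in Ref. [9].

**Lemma E.1 (Spectral edge).** *Fix $\bar s,\eta>0$ and write $\lambda(s)=\lambda_{\min}(A+sG/\sqrt M)$.*

*(a) With probability at least $1-e^{-c_0p^2}$, we have $\lambda(s)\le e(s)+\eta$ for all $s\in[0,\bar s]$.*

*(b) For each fixed $s$, we have $\lambda(s)\ge e(s)-\eta$ with high probability.*

*Proof.* The spectral distribution of $A$ tends to the Marčenko–Pastur law, and $\lambda_{\min}(A)\to z_-=(1-\sqrt\gamma)_+^2$ [22]. For $z<z_-$, the limit $u(z)$ of $M^{-1}\operatorname{Tr}(A-z)^{-1}$ satisfies $z=(1+u)^{-1}-\gamma/u$. It ranges over the initial interval of $u$ on which the right side increases. Beyond that interval the right side decreases. Hence

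$$
e(s)=\sup_{z<z_-}[z-s^2u(z)] .
$$

By Ref. [20], the spectral distribution of $A+sG/\sqrt M$ tends to the free convolution of the Marčenko–Pastur law with a semicircle of variance $s^2\gamma$. Its left edge is this supremum. The convergence holds along any deterministic sequence of matrices $A$ with the Marčenko–Pastur limit, and any convergent sequence of values $s$.

(a) The spectral distribution of $A$ concentrates with failure probability $e^{-c_0p^2}$. Given $A$, so does that of $A+sG/\sqrt M$ [21]. The limit has positive mass below $e(s)+\eta/2$. This proves the bound at each $s$, with $c_0$ uniform on $[0,\bar s]$ by compactness. Take a union bound over a grid of mesh $1/p$. The bound extends between grid points because $\mathbb P(\|G\|>p)\le e^{-c_0p^2}$.

(b) For unit vectors, $\operatorname{Var}(v^\intercal Gv-v'^\intercal Gv')\le4\|v-v'\|^2$. Let $\xi$ be a standard Gaussian vector. Given $A$ and $z<\lambda_{\min}(A)$, the Sudakov–Fernique inequality and completion of the square give

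$$
\mathbb E\lambda(s)\ge\mathbb E\min_{\|v\|=1}\Big[v^\intercal Av+\frac{2s}{\sqrt M}\langle\xi,v\rangle\Big]\ge z-\frac{s^2}M\operatorname{Tr}(A-z)^{-1}.
$$

Given $A$, the variance of $\lambda(s)$ is $O(1/M)$ by Gaussian concentration. Choosing $z$ near the supremum proves the claim. ∎

For a trap, define the normalized residual $s>0$ and gap $\lambda\ge0$ by

$$
\hat{\mathcal L}_S=\frac{c^2K}{2^{n+1}}\,s^2,\qquad\lambda_{\min}(\hat H_S)=\frac{c^2K}{2^{n+1}}\,\lambda .
$$

Equivalently, $s^2=2\mathcal E/M$ and $\lambda=\lambda_{\min}(H)/M$.

**Theorem E.2 (Shifted Marčenko–Pastur edge).** *Let Assumptions 1 and 2 hold with $\varepsilon=1/2$. Suppose that $\|\kappa-\mathbb I\|\to0$, $p/(NK)\to\gamma\in(0,\infty)$ and $\Delta/(NK)\to\delta$. Define*

$$
\Lambda(s)=\sup_{0<q<1}\Big[q\Big(1+\delta-\frac\gamma{1-q}\Big)-\frac{(s-q\sqrt\delta)^2}q\Big].
$$

*For every $\eta>0$, the following hold with high probability.*

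*(i) Every trap satisfies $\lambda\le\Lambda(s)+\eta$.*

*(ii) For any fixed $s_0>0$ with $\Lambda(s_0)>0$, the number of traps with $|s-s_0|<\eta$ and $|\lambda-\Lambda(s_0)|<\eta$ is $p^{(1/2+o(1))p}$.*

*Consequently, if $\gamma<1+\delta$, then in probability*

$$
\max_{\rm traps}\lambda\to\big(\sqrt{1+\delta}-\sqrt\gamma\big)^2,
$$

$$
\max_{\rm traps}s\to s_+:=\max_{0\le q\le1-\gamma/(1+\delta)}q\Big(\sqrt\delta+\sqrt{1+\delta-\tfrac\gamma{1-q}}\Big).
$$

*Proof.* Substituting $q=1/(1+u)$ shows that $\Lambda(s)=e(s)+2s\sqrt\delta-s^2$. We may assume $\eta<1$.

(i) Put $\iota=\|\kappa-\mathbb I\|$ and $s'=t/((1+\iota)\sqrt M)=(1+o(1))s$. Under $\mathbb P_0$, Eqs. (A1) and (A2) give

$$
\frac HM\preceq(1+\iota)\Big(A+\frac{s'G}{\sqrt M}\Big)+\big[2s(\sqrt\delta+o(1))-s^2\big]\mathbb I .
$$

Work on the event of Lemma E.1(a), with $\bar s=4+2\sqrt\delta$ and tolerance $\eta/2$. For $s'\ge1$, we have $A+s'G/\sqrt M\preceq s'(A+G/\sqrt M)$. Since $e(1)\le1$, the condition $H\succ0$ forces $s\le3+2\sqrt\delta$. On this range, the display gives $\lambda\le\Lambda(s)+\eta$ for large $p$.

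The jets of $\Omega$ that violate (i) thus have conditional probability at most $e^{-c_0p^2}$. Lemmas C.2, C.3(a,b) and B.2 exclude such traps.

(ii) Let $\hat b=b/\|b\|$, or any unit vector if $b=0$. Restrict $F$ to the ball of radius $\eta'\sqrt M$ around $b-s_0\sqrt M\,\hat b$, for a small fixed $\eta'>0$. This ball has Gaussian probability at least $e^{-O(p)}$. Given such an $F$, with high $\mathbb P_0$-probability,

$$
\frac HM=A+\frac{s_0G}{\sqrt M}+(2s_0\sqrt\delta-s_0^2)\mathbb I+O(\eta')+o(1)
$$

in operator norm. By Lemma E.1, for small $\eta'$ the jet then lies with high probability in the open subset $\mathcal A\subseteq\Omega$ where

$$
|s-s_0|<\eta,\qquad|\lambda-\Lambda(s_0)|<\eta,\qquad\lambda>\Lambda(s_0)/2 .
$$

On $\mathcal A$ we have $\det(H/t)\ge(c_0\sqrt p)^p$, so $\mu(\mathcal A)\ge p^{p/2}e^{-O(p)}$. Lemma C.3(c) gives the lower bound on the count. The upper bound follows from Lemma C.2 with $\alpha=1$, Lemmas B.2 and C.3(a,b), and Markov's inequality.

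For the last statements, let $\gamma<1+\delta$. Maximizing first over $s$, at $s=q\sqrt\delta$, and then over $q$, at $1-q=\sqrt{\gamma/(1+\delta)}$, gives

$$
\max_{s\ge0}\Lambda(s)=\big(\sqrt{1+\delta}-\sqrt\gamma\big)^2>0 .
$$

The expression defining $\Lambda$ is jointly concave in $(s,q)$, so $\Lambda$ is concave. Since $\Lambda(0)\ge0$, it is positive between $0$ and its largest zero, and negative beyond. Solving the quadratic equation in $s$ identifies that zero as $s_+$. Both limits now follow from (i), (ii) and the continuity of $\Lambda$. ∎
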